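# How Many Sensors Restore the Separation Principle? Exact Rates for Quadratic Control from Bilinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the observation matrix of a linear system depends affinely on the input, the LQG controller is known to be sub-optimal. We determine how much it loses as the measurement noise level $\sigma$ tends to zero, in every dimension and for every fixed horizon $T\ge3$. The answer is governed by the codimension $d$ of the set of *blind* inputs, at which the observation matrix has a kernel. Under a non-degeneracy condition, the loss for $d=1,\dots,6$ is asymptotic to an explicit constant times
$$\sigma,\qquad \sigma^2\log\tfrac1\sigma,\qquad \sigma^{5/2},\qquad \sigma^3,\qquad \sigma^{7/2},\qquad \sigma^4\log\tfrac1\sigma,$$
and it is $O(\sigma^4)$ for larger $d$. Almost every observation model with $n$ states and $m\ge n$ outputs satisfies the condition, and has either no blind input or $d=m-n+1$. For almost every model with $m<n$, the loss does not vanish. Measured above the cost attainable with an ideal sensor, the ratio of the LQG cost to the optimal cost tends to infinity for $d=1$, to **exactly two** for $d=2$, and to one for $d\ge3$. For $d\le6$, a memoryless correction of the LQG input removes the loss to leading order.

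## 1 Introduction

Many sensors are excited by the same signal that drives the plant. An input then has a dual effect [2]: it moves the state, and it determines how well the state is seen. Sattar, Choi, Jedra, Fazel and Dean [1] studied this effect for linear dynamics, quadratic costs and bilinear observations. They proved that the separation principle fails. In their scalar two-step example, the initial mean is tuned so that the LQG input switches the sensor off. If the measurement noise is small, that input is then a local maximum of the cost.

Over a longer horizon the LQG input is random, and it is almost never exactly blind. However, it occasionally comes close to a blind input, and these occasions can dominate the cost of using a precise sensor. One remedy is a better controller. Another is to add outputs, which makes the set of blind inputs thinner. This leads to our question: *how much do blind inputs cost the LQG controller, and how many outputs make that cost negligible?*

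Later work on this model, surveyed in [5], addresses other aspects. Cao et al. [3] propose a belief-space predictive controller and evaluate it numerically. Maynard-Zhang et al. [4] consider scalar systems. They prove that, in an intermediate range of signal strength, the gap between certainty-equivalent and optimal control grows linearly with the horizon. For general partially observed problems, Bozkurt et al. [6] bound the sub-optimality of certainty equivalence from above in terms of the estimation error. To our knowledge, neither the order of the gap in $\sigma$ nor the leading behavior of the optimal cost was known for $T>2$, even for scalar systems.

Several of our ingredients have precedents. Small-noise expansions in stochastic control go back to Fleming [7]. For smooth, fully observed problems, certainty equivalence loses only at fourth order in the process noise [8]. We find fourth order here only when blind inputs are absent or have codimension at least seven. Brivadis et al. [9] perturb feedback laws to avoid observability singularities of deterministic bilinear systems. Estimating ill-conditioning by the volume of a tube is a method of Demmel [10]. The exponent $m-n+1$ is familiar as the diversity order of zero-forcing receivers [11].

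*Contributions:* (i) We find the exact order of the sub-optimality of the LQG controller, with its constant whenever $d\le6$. The comparison is with the optimum over all policies. (ii) We show that in codimension two the LQG controller asymptotically pays twice the necessary price for sensor noise, whatever the plant, cost weights and horizon. (iii) We give the rate for almost every observation model with any number of outputs. (iv) We construct a controller that is optimal to leading order. This is an asymptotic answer to the problem, left open in [1], of finding the optimal control law for $T>2$.

## 2 Preliminaries and Problem Setting

*Notations:* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb B(a,\varrho)$ for a closed ball. All asymptotic statements are for $\sigma\to0$ with the other problem data fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on those data, including $T$, but not on $\sigma$, the input or the policy. We write $f\sim g$ when $f/g\to1$.

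### 2.1 The Control Problem

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C(u_t)x_t+z_t,\qquad C(u)=C_0+\sum_{k=1}^p (u)_kC_k,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. We call $(C_0,\dots,C_p)$ the *sensor*. A policy chooses $u_t$ as a measurable function of $\mathcal I_t=(u_j,y_j)_{j<t}$. Its cost is
$$J=\mathbb E\Big[x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big],$$
and $J^\star$ is the infimum over all policies. The following assumption holds throughout.

**Assumption 1.**

1. The variables $x_0\sim\mathcal N(\hat x_0,\Sigma_0)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $z_t\sim\mathcal N(0,\sigma^2I)$ are independent.
2. The matrices $\Sigma_0,\Sigma_w,Q,Q_T,R$ are positive definite.
3. $A$ is invertible, $B$ has rank $p$, and $T\ge3$.

A noise covariance $\sigma^2V$ with $V\succ0$ reduces to this case by whitening. We do not assume that $A$ is stable.

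Starting from $K_T=Q_T$, define
$$\mathcal A_t=R+B^\top K_{t+1}B,\quad L_t=-\mathcal A_t^{-1}B^\top K_{t+1}A,\quad P_t=L_t^\top\mathcal A_tL_t,\quad K_t=A^\top K_{t+1}A-P_t+Q.$$
Put $\|u\|_t^2=u^\top\mathcal A_tu$, and $G_t=A^\top P_{t+1}A$ for $t\le T-2$. Both $L_t$ and $G_t$ have rank $p$.

### 2.2 State Estimation and Excess Cost

Under any policy, $x_t\mid\mathcal I_t\sim\mathcal N(\hat x_t,\Sigma_t)$, with parameters given by the Kalman filter [1, Lemma 1]. Define
$$\Pi(u,\Sigma)=\big(\Sigma^{-1}+\sigma^{-2}C(u)^\top C(u)\big)^{-1},\qquad \Pi_t=\Pi(u_t,\Sigma_t),\qquad S_t=A(\Sigma_t-\Pi_t)A^\top .$$
The filter equations give
$$\Sigma_{t+1}=A\Pi_tA^\top+\Sigma_w,\qquad \hat x_{t+1}\mid\mathcal I_t\sim\mathcal N(A\hat x_t+Bu_t,\,S_t).\tag{2.1}$$
Since $0\preceq\Pi_t\preceq\Sigma_t$, we have $\Sigma_t\asymp I$ on every sample path.

Write $v_t=L_t\hat x_t$ and $\delta_t=u_t-v_t$. The *LQG controller* is the policy $u_t=v_t$, and its cost is $J^{\rm LQG}$. Let $J^\circ$ be the optimal cost with the ideal sensor $y_t=x_t$. The *excess cost* of a policy is $\Delta=J-J^\circ$. We use $\Delta^{\rm LQG}$ and $\Delta^\star$ accordingly.

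**Lemma 1 (Excess cost).** Every policy of finite cost satisfies
$$\Delta=\sum_{t=0}^{T-1}\mathbb E\|\delta_t\|_t^2+\sum_{t=0}^{T-2}\mathbb E\operatorname{tr}(G_t\Pi_t).\tag{2.2}$$

*Proof.* By the classical completion of squares [13], $J$ is a constant plus $\sum_t\mathbb E\|u_t-L_tx_t\|_t^2$. Conditioning on $\mathcal I_t$ turns the $t$-th term into $\mathbb E\|\delta_t\|_t^2+\mathbb E\operatorname{tr}(P_t\Sigma_t)$. Substitute (2.1). The ideal sensor has $\Pi_t=0$, so the remaining constant is $J^\circ$. ∎

With the ideal sensor, the optimally controlled estimate has the law of
$$\bar x_0=\hat x_0,\qquad \bar x_{t+1}=(A+BL_t)\bar x_t+\bar S_t^{1/2}\xi_t.\tag{2.3}$$
Here the $\xi_t$ are independent standard Gaussians, $\bar S_0=A\Sigma_0A^\top$, and $\bar S_t=A\Sigma_wA^\top$ for $t\ge1$. For $t\ge1$, the input $\bar v_t=L_t\bar x_t$ has a Gaussian density $\rho_t>0$ that does not depend on $\sigma$.

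## 3 Main Results

### 3.1 The Exact Price of Separation

**Definition 1 (Blind inputs).** The *blind set* is the real algebraic set $Z=\{u:\operatorname{rank}C(u)<n\}$. We put
$$d=p-\dim Z,\qquad r(u)=\min\{1,\operatorname{dist}(u,Z)\},\qquad s(u)=\min_{\|x\|=1}\|C(u)x\|.$$
If $Z$ is empty, then $d=\infty$ and $r\equiv1$.

**Definition 2 (Regular sensor).** The sensor is *regular* if, for some $c>0$:

- **(R1)** $v_0=L_0\hat x_0\notin Z$;
- **(R2)** $s(u)\ge c\,r(u)$ for all $u$;
- **(R3)** $G_t+C(u)^\top C(u)\succeq cI$ for all $u$ and all $t\le T-2$.

Condition (R1) excludes the tuned initial condition of [1], and it forces $m\ge n$ and $d\ge1$. Condition (R2) says that the sensor recovers at a linear rate away from $Z$. Condition (R3) says that the state directions it misses matter for control. The set $Z$ may be singular or unbounded.

**Theorem 1 (Exact rates).** Let the sensor be regular. The following hold, with finite positive constants given in Section 3.4.

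**(a)** If $d=1$, then $\Delta^{\rm LQG}\sim c_1\sigma$ and $\Delta^\star\sim c_\star\sigma^{3/2}$.

**(b)** If $d=2$, then $\Delta^{\rm LQG}\sim 2c_2\,\sigma^2\log\frac1\sigma$ and $\Delta^\star\sim c_2\,\sigma^2\log\frac1\sigma$.

**(c)** If $d\ge3$, then $\Delta^{\rm LQG}\sim\Delta^\star\asymp\sigma^2$. Moreover,
$$J^{\rm LQG}-J^\star\sim\begin{cases}c_d\,\sigma^{1+d/2},&d=3,4,5,\\ c_6\,\sigma^4\log\frac1\sigma,&d=6.\end{cases}$$

**(d)** If $7\le d\le\infty$, then $J^{\rm LQG}-J^\star=O(\sigma^4)$. The order is exactly $\sigma^4$ if some linear combination of $C_1,\dots,C_p$ has rank $n$.

The proof is completed in Section 4.4. The factor two has a simple explanation. An input at distance $r$ from $Z$ incurs an estimation cost of about $\sigma^2/r^2$. For the LQG controller this growth stops at $r\approx\sigma$, where the prior takes over. An optimal controller can move a distance $r$ at a price of about $r^2$, so for it the growth stops at $r\approx\sqrt\sigma$. In codimension two, all dyadic scales contribute equally to the expected cost, and the LQG controller pays for twice as many of them.

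### 3.2 Counting Sensors

**Theorem 2 (Almost every sensor).** Fix $m\ge1$ and all problem data other than the sensor and $\sigma$. Lebesgue-almost every sensor has the following properties.

**(a)** If $m<n$, then $J^{\rm LQG}-J^\star\asymp1$.

**(b)** If $m\ge n$, then the sensor is regular, $C_1$ has rank $n$, and either $Z=\emptyset$ or $d=m-n+1$.

**(c)** If $m\ge n$ and $\binom mk$ is odd for some $k$ with $m-n<k\le p$, then $Z\neq\emptyset$.

In addition, whenever $n\le m<n+p$, the sensors with $Z\ne\emptyset$ contain a nonempty open set.

The proof is in Section 4.5. For almost every sensor that has a blind input, Theorems 1 and 2 give the following table. Almost every sensor without one behaves as in the last column.

| $m-n$ | $<0$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|---|---|---|
| order of $J^{\rm LQG}-J^\star$ | $1$ | $\sigma$ | $\sigma^2\log\frac1\sigma$ | $\sigma^{5/2}$ | $\sigma^3$ | $\sigma^{7/2}$ | $\sigma^4\log\frac1\sigma$ | $\sigma^4$ |
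| $\Delta^{\rm LQG}/\Delta^\star$ | $\liminf>1$ | $\to\infty$ | $\to2$ | $\to1$ | $\to1$ | $\to1$ | $\to1$ | $\to1$ |

Part (c) shows that blind inputs can be forced by topology. For example, $\binom32$ is odd. With two states, two inputs and three outputs, the ratio therefore tends to $2$ for almost every sensor.

### 3.3 An Asymptotically Optimal Controller

Define $g_t(u)=\operatorname{tr}\big(G_t\Pi(u,\Sigma_w)\big)$. The *proximal controller* uses $u_t=v_t$ at $t=0$ and $t=T-1$. At the other times it uses
$$u_t\in\arg\min_u\big\{\|u-v_t\|_t^2+g_t(u)\big\},\tag{3.1}$$
with ties broken lexicographically. Up to an additive constant, this is the objective that [1] derives for time $T-2$, with the covariance frozen at $\Sigma_w$. It is a proximal map in the sense of Moreau [14], although $g_t$ is not convex.

Put $b_\sigma=\sigma^{1+d/2}$ for $d\in\{1,3,4,5\}$, and $b_\sigma=\sigma^{1+d/2}\log\frac1\sigma$ for $d\in\{2,6\}$.

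**Theorem 3 (Proximal controller).** If the sensor is regular and $d\le6$, then $J^{\rm prox}-J^\star=o(b_\sigma)$. In particular,
$$\frac{J^{\rm prox}-J^\star}{J^{\rm LQG}-J^\star}\to0\qquad\text{and}\qquad\frac{\Delta^{\rm prox}}{\Delta^\star}\to1 .$$

The proof is in Section 4.4. To leading order, then, the optimal architecture is a Kalman filter, an LQR gain and a memoryless nonlinearity. Planning over future beliefs is unnecessary.

### 3.4 The Constants

Let $d<\infty$. There is an algebraic subset $Z'\subset Z$ of smaller dimension such that $Z^\circ=Z\setminus Z'$ is a smooth submanifold of dimension $p-d$ [15, §3.3]. For $\zeta\in Z^\circ$, let $\mathsf T_\zeta$ and $\mathsf N_\zeta$ be its tangent and normal spaces.

Let the columns of $U$ be an orthonormal basis of $\ker C(\zeta)$, and let $Y$ be the orthogonal projector onto $(\operatorname{range}C(\zeta))^\perp$. Put $\dot C(\nu)=\sum_{k\ge1}(\nu)_kC_k$ and $D(\nu)=Y\dot C(\nu)U$. Lemma 4 shows that $D(\nu)$ is injective for $\nu\notin\mathsf T_\zeta$. For such $\nu$, define
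$$\begin{aligned}
k(\nu)&=\operatorname{tr}\big[U^\top G_tU\,\big(U^\top\Sigma_w^{-1}U+D(\nu)^\top D(\nu)\big)^{-1}\big],\\
h(\nu)&=\operatorname{tr}\big[U^\top G_tU\,\big(D(\nu)^\top D(\nu)\big)^{-1}\big],\\
\hat h(\nu)&=\inf_{\mu\notin\mathsf T_\zeta}\big\{\|\mu-\nu\|_t^2+h(\mu)\big\}.
\end{aligned}$$
The dependence on $(t,\zeta)$ is suppressed. For such a family of functions $f$, write
$$I[f]=\sum_{t=1}^{T-2}\int_{Z^\circ}\rho_t(\zeta)\int_{\mathsf N_\zeta}f(\nu)\,d\nu\,d\zeta ,$$
where $d\zeta$ is surface measure, or counting measure if $d=p$. Define $I'[f]$ in the same way, with the inner integral taken over the unit sphere of $\mathsf N_\zeta$. The constants are
$$c_1=I[k],\qquad c_\star=I[\hat h],\qquad c_2=\tfrac12I'[h],$$
$$c_d=I[h-\hat h]\quad(d=3,4,5),\qquad c_6=\tfrac18I'\big[\nabla h^\top\mathcal A_t^{-1}\nabla h\big].$$

By (R3), $U^\top G_tU\succ0$, so $k$ and $h$ are positive. Since $h$ is homogeneous of degree $-2$, its gradient does not vanish, and hence $0<\hat h<h$. Thus all the constants are positive. Their finiteness is part of Lemma 5.

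## 4 Proofs of Main Results

In Sections 4.1–4.4 the sensor is regular and $\sigma$ is small. If $d>7$, we replace $d$ by $7$ in all upper bounds.

We use one external estimate. If $V\subset\mathbb R^p$ is a real algebraic set of codimension at least $j$, then [12, Theorem 1.1] gives
$$\operatorname{vol}\{u\in\mathbb B(a,\varrho):\operatorname{dist}(u,V)\le\epsilon\}\le M_V\,\epsilon^j\varrho^{p-j}\qquad(a\in\mathbb R^p,\ 0<\epsilon\le\varrho).\tag{4.1}$$

For measurable $\psi\ge0$, let $\|\psi\|_*=\sup_a\int_{\mathbb B(a,1)}\psi$. Summing (4.1) over dyadic shells shows that, for non-increasing $F\ge0$,
$$\|F\circ r\|_*\lesssim\int_0^1F(a)\,a^{d-1}\,da.\tag{4.2}$$

### 4.1 Pointwise Estimates

For $\theta\in[\frac12,1]$, define
$$\phi_t^\theta(v)=\min_u\{\theta\|u-v\|_t^2+g_t(u)\}.$$

**Lemma 2.** Uniformly over $\Sigma\asymp I$, $\theta\in[\frac12,1]$ and $t\le T-2$, the following hold.

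**(a)** The matrix $\Pi=\Pi(u,\Sigma)$ satisfies
$$\frac{\sigma^2}{\sigma^2+\operatorname{dist}(u,Z)^2}\lesssim\|\Pi\|\lesssim\frac{\sigma^2}{\sigma^2+r(u)^2},\qquad \|\Pi\|\lesssim\operatorname{tr}(G_t\Pi)+\sigma^2 .$$

**(b)** If $r(u)\ge\eta\sigma$ with $\eta>0$, then $\Sigma-\Pi\succeq c_\eta I$, where $c_\eta>0$ does not depend on $\sigma$.

**(c)** If $r=r(v)$ and $u$ is a minimizer defining $\phi_t^\theta(v)$, then
$$\phi^\theta_t(v)\lesssim\frac{\sigma^2}{\sigma+r^2},\qquad 0\le g_t(v)-\phi_t^\theta(v)\lesssim\frac{\sigma^4}{r^2(\sigma+r^2)^2},\qquad\|u-v\|\lesssim\frac{\sigma^2}{(\sqrt\sigma+r)^3}.$$
The same bounds hold if $g_t$ is defined with $\Sigma_0$ in place of $\Sigma_w$.

*Proof.* (a) We have $\|\Pi\|^{-1}\asymp1+s(u)^2/\sigma^2$. Also $r(u)\lesssim s(u)\lesssim\operatorname{dist}(u,Z)$, by (R2) and because $s$ is Lipschitz. This gives the first statement. For the second, (R3) gives
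$$c\operatorname{tr}\Pi\le\operatorname{tr}(G_t\Pi)+\operatorname{tr}\big(C(u)\Pi C(u)^\top\big),$$
and $C(u)\Pi C(u)^\top\preceq\sigma^2I$.

(b) By (R2), $\Pi^{-1}\succeq(1+c'\eta^2)\Sigma^{-1}$ for a constant $c'>0$.

(c) By (4.1), the ball around $v$ whose radius is a large constant times $\sqrt\sigma$ contains a point at distance at least $\sqrt\sigma$ from $Z$. Using that point and (a) gives $\phi_t^\theta(v)\lesssim\sigma$. Hence $\|u-v\|\le M\sqrt\sigma$ for a constant $M$. We also have $0\le\phi_t^\theta(v)\le g_t(v)\lesssim\sigma^2/r^2$. This proves the first bound, and it proves the other two when $r\le2M\sqrt\sigma$.

Now let $r>2M\sqrt\sigma$. Write $g_t=\sigma^2\operatorname{tr}(G_tX)$, where $X=(\sigma^2\Sigma_w^{-1}+C^\top C)^{-1}$. Then
$$\|X\|\le s^{-2},\qquad\|CX\|\le s^{-1},\qquad\partial_kX=-X(C_k^\top C+C^\top C_k)X .$$
Therefore $\|\nabla g_t\|\lesssim\sigma^2/r^3$ on $\mathbb B(v,M\sqrt\sigma)$. The first-order condition $2\theta\mathcal A_t(u-v)=-\nabla g_t(u)$ gives $\|u-v\|\lesssim\sigma^2/r^3$. Finally, $g_t(v)-\phi_t^\theta(v)\le g_t(v)-g_t(u)\lesssim\sigma^4/r^6$. ∎

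By (4.2), each of the functions $\sigma^2/(\sigma^2+r^2)$, $g_t$ and $\phi_t^\theta$ has $\|\cdot\|_*\lesssim e_\sigma$, where
$$e_\sigma=\sigma\ \ (d=1),\qquad e_\sigma=\sigma^2\log\tfrac1\sigma\ \ (d=2),\qquad e_\sigma=\sigma^2\ \ (d\ge3).$$

The matrix $\Pi(u,\Sigma)$ is monotone in $\Sigma$, and $\Pi(u,\lambda\Sigma)\preceq\lambda\Pi(u,\Sigma)$ for $\lambda\ge1$. With (2.1), this gives, for $1\le t\le T-2$,
$$g_t(u_t)\le\operatorname{tr}(G_t\Pi_t)\le\big(1+O(\|\Pi_{t-1}\|)\big)\,g_t(u_t).\tag{4.3}$$

### 4.2 Reduction to Gaussian Integrals

The functions $g_t$ concentrate near $Z$, so weak convergence of $v_t$ to $\bar v_t$ is not enough to compute their expectations. The next lemma gives a stronger comparison, valid for arbitrary policies. Put
$$\mathcal E_t=\{r(u_t)<\sigma\},\qquad\beta=\sum_{j=0}^{T-2}\mathbb E\big[\|\delta_j\|+\|\Pi_j\|\big].$$

**Lemma 3 (Comparison).** Consider a policy of finite cost. Let $1\le t\le T-2$, and let $\psi\ge0$ satisfy $\|\psi\|_*<\infty$.

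**(a)** On the event $r(u_{t-1})\ge\eta\sigma$, we have $\mathbb E[\psi(v_t)\mid\mathcal I_{t-1}]\le M_\eta\|\psi\|_*$, where $M_\eta$ is independent of $\sigma$, $\psi$ and the policy.

**(b)** We have $\big|\mathbb E[\psi(v_t)\mathbf 1_{\mathcal E_{t-1}^c}]-\mathbb E\psi(\bar v_t)\big|\lesssim\beta\|\psi\|_*$.

*Proof.* Fix $\lambda>1$ and consider covariances with $\lambda^{-1}I\preceq V\preceq\lambda I$. The density of $\mathcal N(\mu,V)$ at $v$, and its first derivatives in $(\mu,V)$, are bounded by $M e^{-c\|v-\mu\|^2}$, with $M,c>0$ depending on $\lambda$ and $p$. So on this convex set of parameters, the integral $\Psi(\mu,V)$ of $\psi$ against the density is bounded and Lipschitz, with both constants $O_\lambda(\|\psi\|_*)$.

Given $\mathcal I_{t-1}$, the input $v_t$ is Gaussian with covariance $V=L_tS_{t-1}L_t^\top$. Since $L_tA$ has rank $p$, Lemma 2(b) proves (a).

For (b), use (2.1) to write
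$$\hat x_{j+1}=(A+BL_j)\hat x_j+B\delta_j+S_j^{1/2}\xi_j,$$
where $\xi_j$ is standard Gaussian and independent of $\mathcal F_j=\sigma(\mathcal I_j,\xi_0,\dots,\xi_{j-1})$. When $S_j$ is singular, we complete $\xi_j$ with independent auxiliary noise. Drive (2.3) with the same $\xi_j$. Since $\bar S_j\succ0$,
$$\|S_j^{1/2}-\bar S_j^{1/2}\|\lesssim\|S_j-\bar S_j\|\lesssim\|\Pi_j\|+\|\Pi_{j-1}\|,\qquad\Pi_{-1}:=0 .$$
By induction, $\mathbb E\|\hat x_j-\bar x_j\|\lesssim\beta$ for $j\le T-2$. The conditional laws $\mathcal N(\mu,V)$ of $v_t$ and $\mathcal N(\bar\mu,\bar V)$ of $\bar v_t$, given $\mathcal F_{t-1}$, therefore satisfy
$$\mathbb E\big[\|\mu-\bar\mu\|+\|V-\bar V\|\big]\lesssim\beta.$$

On $\mathcal E_{t-1}^c$ we apply the Lipschitz bound for $\Psi$. On $\mathcal E_{t-1}$ we use $\Psi(\bar\mu,\bar V)\lesssim\|\psi\|_*$. On that event $\|\Pi_{t-1}\|\gtrsim1$ by Lemma 2(a), so $\mathbb P(\mathcal E_{t-1})\lesssim\beta$. This proves (b). ∎

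Define
$$\omega=\operatorname{tr}\big(G_0\Pi(v_0,\Sigma_0)\big),\qquad\mathsf G=\sum_{t=1}^{T-2}\int g_t\,\rho_t,\qquad\mathsf F^\theta=\sum_{t=1}^{T-2}\int\phi_t^\theta\,\rho_t .$$
By (R1), $\omega\asymp\sigma^2$.

**Proposition 1 (Reduction).**

**(a)** $\Delta^{\rm LQG}=\omega+\mathsf G+O(e_\sigma^2)+o(\sigma^d)$.

**(b)** For $\theta\in[\frac12,1)$, we have $\Delta^\star\ge\omega+\mathsf F^\theta-O\big(e_\sigma^2/(1-\theta)\big)$.

**(c)** If $d\le6$, then $\Delta^{\rm prox}\le\omega+\mathsf F^1+o(b_\sigma)$.

*Proof.* (a) Here $u_t=v_t$. After a nearly blind input the next estimate can have a degenerate law, so we must control consecutive visits to the neighborhood of $Z$. We claim that
$$\limsup_{\sigma\to0}\ \sigma^{-d}\,\mathbb P\big(r(v_t)<\eta\sigma\big)\lesssim\eta^d\qquad(0<\eta\le1,\ t\le T-2).\tag{4.4}$$
For $t=0$ this follows from (R1). For $t\ge1$, split according to whether $r(v_{t-1})$ is at least $\sigma$, lies in $[\eta\sigma,\sigma)$, or is below $\eta\sigma$. Lemma 3(a) and (4.1) give
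$$\mathbb P\big(r(v_t)<\eta\sigma\big)\lesssim(\eta\sigma)^d+M_\eta\sigma^d\,\mathbb P(\mathcal E_{t-1})+\mathbb P\big(r(v_{t-1})<\eta\sigma\big).$$
The induction hypothesis gives $\mathbb P(\mathcal E_{t-1})=O(\sigma^d)$, so the middle term is $o(\sigma^d)$. This proves (4.4).

The same splitting, with Lemma 2(a), gives
$$\mathbb E\big[\|\Pi_t\|\mathbf 1_{\mathcal E_{t-1}}\big]\lesssim M_\eta e_\sigma\,\mathbb P(\mathcal E_{t-1})+\mathbb P\big(r(v_{t-1})<\eta\sigma\big).$$
Divide by $\sigma^d$, let $\sigma\to0$, and then let $\eta\to0$. This shows that the left side is $o(\sigma^d)$.

Lemma 3(a) also gives $\mathbb E[\|\Pi_t\|\mathbf 1_{\mathcal E_{t-1}^c}]\lesssim e_\sigma$. Since $\|\Pi_0\|\lesssim\sigma^2$, we get $\beta\lesssim e_\sigma$. Another use of Lemma 3(a) gives $\mathbb E[\|\Pi_{t-1}\|g_t(v_t)\mathbf 1_{\mathcal E_{t-1}^c}]\lesssim e_\sigma^2$. Now (4.3) and Lemma 3(b) yield
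$$\mathbb E\operatorname{tr}(G_t\Pi_t)=\mathbb Eg_t(\bar v_t)+O(e_\sigma^2)+o(\sigma^d).$$
Summing over $t$ in (2.2) proves (a). In particular, $\Delta^{\rm LQG}\lesssim e_\sigma$.

(b) It suffices to consider policies with $\Delta\le\Delta^{\rm LQG}$. For these, (2.2) and Lemma 2(a) give $\mathbb E\|\Pi_t\|\lesssim e_\sigma$ for $t\le T-2$. Put $\Lambda^2=\sum_t\mathbb E\|\delta_t\|_t^2$. Then $\beta\lesssim\Lambda+e_\sigma$.

In (2.2), set aside the amount $(1-\theta)\Lambda^2$. By Lemma 2(c) with $\Sigma_0$ and by (R1), the remaining cost at time $0$ is at least $\omega-O(\sigma^4)$. By (4.3), the remaining cost at each time $1\le t\le T-2$ is at least $\mathbb E\phi_t^\theta(v_t)$. Since $\phi_t^\theta\ge0$, Lemma 3(b) gives
$$\Delta\ge(1-\theta)\Lambda^2+\omega+\mathsf F^\theta-O\big(e_\sigma(\Lambda+e_\sigma)\big).$$
Minimizing over $\Lambda\ge0$ proves (b).

(c) Under (3.1), $g_t(u_t)\le\phi_t^1(v_t)\lesssim\sigma$. By (4.3) and Lemma 2(a),
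$$\|\Pi_t\|\lesssim\phi_t^1(v_t)+\sigma^2\lesssim\sigma.$$
So for small $\sigma$ none of the events $\mathcal E_0,\dots,\mathcal E_{T-2}$ occurs. Lemmas 2(c) and 3(a), with (4.2), then give $\mathbb E\|\Pi_t\|\lesssim e_\sigma$ and
$$\mathbb E\|\delta_t\|\lesssim\int_0^1\frac{\sigma^2a^{d-1}}{(\sqrt\sigma+a)^3}\,da .$$
Thus $\beta$ is at most of order $\sigma$, $\sigma^{3/2}$, $\sigma^2\log\frac1\sigma$ and $\sigma^2$ for $d=1$, $2$, $3$ and $d\ge4$, respectively. In each case with $d\le6$, we have $e_\sigma\beta=o(b_\sigma)$.

By (4.3), the cost at time $t$ is at most $(1+O(\|\Pi_{t-1}\|))\phi_t^1(v_t)$. Lemma 3 now gives $\Delta^{\rm prox}\le\omega+\mathsf F^1+O(e_\sigma\beta)$. ∎

### 4.3 Integrals Near the Blind Set

In this section $d\le6$. We fix $t$ and drop it from $g_t$, $\phi_t^\theta$ and $\rho_t$.

**Lemma 4 (Local limits).** Fix $\zeta\in Z^\circ$ and $\nu\notin\mathsf T_\zeta$. Then $D(\nu)$ is injective, and the following hold as $\sigma\to0$.

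**(a)** $g(\zeta+\sigma\nu)\to k(\nu)$.

**(b)** If $\epsilon\to0$ and $\sigma/\epsilon\to0$, then $\epsilon^2\sigma^{-2}g(\zeta+\epsilon\nu)\to h(\nu)$.

**(c)** $\sigma^{-1}\phi^\theta(\zeta+\sqrt\sigma\,\nu)\to\theta^{1/2}\hat h(\theta^{1/4}\nu)$.

**(d)** If $\epsilon\to0$ and $\sqrt\sigma/\epsilon\to0$, then
$$\epsilon^6\sigma^{-4}(g-\phi^\theta)(\zeta+\epsilon\nu)\to\frac1{4\theta}\nabla h(\nu)^\top\mathcal A_t^{-1}\nabla h(\nu).$$

*Proof.* Suppose $D(\nu)a=0$ with $a\ne0$. Then $\dot C(\nu)Ua+C(\zeta)b=0$ for some $b$, so $C(\zeta+\epsilon\nu)(Ua+\epsilon b)=O(\epsilon^2)$. This contradicts (R2), because $\operatorname{dist}(\zeta+\epsilon\nu,Z)$ has order $\epsilon$.

Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Put $\kappa=\sigma/\epsilon$ and
$$E_\epsilon=[U,\ \epsilon U_\perp],\qquad H_\epsilon=\epsilon^{-1}C(\zeta+\epsilon\nu)E_\epsilon=[\dot C(\nu)U,\ C(\zeta+\epsilon\nu)U_\perp].$$
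A change of basis gives
$$\epsilon^2\sigma^{-2}g(\zeta+\epsilon\nu)=\operatorname{tr}\Big[E_\epsilon^\top G_tE_\epsilon\big(\kappa^2E_\epsilon^\top\Sigma_w^{-1}E_\epsilon+H_\epsilon^\top H_\epsilon\big)^{-1}\Big]=:\Phi(\epsilon,\kappa,\nu).$$
The matrix being inverted is polynomial in $(\epsilon,\kappa,\nu)$. At $\epsilon=0$ its lower right block is invertible, and the Schur complement of that block is
$$\kappa^2U^\top\Sigma_w^{-1}U+D(\nu)^\top D(\nu)\succ0.$$
Hence $\Phi$ is smooth near $(0,1,\nu)$ and near $(0,0,\nu)$, with values $k(\nu)$ and $h(\nu)$ at these points. This proves (a) and (b).

For (c), rescaling gives
$$\sigma^{-1}\phi^\theta(\zeta+\sqrt\sigma\nu)=\min_\mu\big\{\theta\|\mu-\nu\|_t^2+\sigma^{-1}g(\zeta+\sqrt\sigma\mu)\big\}.$$
By (b), the upper limit is at most $\inf_{\mu\notin\mathsf T_\zeta}\{\theta\|\mu-\nu\|_t^2+h(\mu)\}$.

By Lemma 2(c), the minimizers $\mu_\sigma$ are bounded. Consider a subsequence converging to $\mu$. If $\mu\in\mathsf T_\zeta$, then $\operatorname{dist}(\zeta+\sqrt\sigma\mu_\sigma,Z)=o(\sqrt\sigma)$. Lemma 2(a) would then force $\sigma^{-1}g(\zeta+\sqrt\sigma\mu_\sigma)\to\infty$, contradicting the upper bound. So $\mu\notin\mathsf T_\zeta$, and continuity of $\Phi$ gives the matching lower limit. By homogeneity of $h$, the infimum equals $\theta^{1/2}\hat h(\theta^{1/4}\nu)$.

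For (d), put $v=\zeta+\epsilon\nu$. Smoothness of $\Phi$ gives $\nabla g=\sigma^2\epsilon^{-3}(\nabla h(\nu)+o(1))$ uniformly on $\mathbb B(v,M\sqrt\sigma)$, a ball that contains the minimizers. Therefore
$$(g-\phi^\theta)(v)=\max_{\|\delta\|\le M\sqrt\sigma}\Big\{-\sigma^2\epsilon^{-3}\big(\nabla h(\nu)^\top\delta+o(1)\|\delta\|\big)-\theta\|\delta\|_t^2\Big\}.$$
Without the $o(1)$ term, the unconstrained maximizer has norm $O(\sigma^2\epsilon^{-3})=o(\sqrt\sigma)$, so it is feasible. Completing the square proves (d). ∎

**Lemma 5 (Integration).** Let $\ell=\ell(\sigma)\to0$. Let $\psi_\sigma$ be measurable functions with $0\le\psi_\sigma\le\ell^{-d}F(r/\ell)$ off $Z$, where $F$ is non-increasing and $\int_0^1F(a)a^{d-1}da<\infty$. The pointwise limits below are assumed for all $\zeta\in Z^\circ$ and $\nu\in\mathsf N_\zeta\setminus\{0\}$.

**(a)** If $\int_1^\infty F(a)a^{d-1}da<\infty$ and $\ell^d\psi_\sigma(\zeta+\ell\nu)\to f_\zeta(\nu)$, then
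$$\int\psi_\sigma\rho\to\int_{Z^\circ}\rho(\zeta)\int_{\mathsf N_\zeta}f_\zeta(\nu)\,d\nu\,d\zeta<\infty .$$

**(b)** Suppose $F(a)\lesssim a^{-d}$ for $a\ge1$. Suppose also that $\epsilon^d\psi_\sigma(\zeta+\epsilon\nu)\to f_\zeta(\nu)$ whenever $\sigma,\epsilon,\ell/\epsilon\to0$, where $f_\zeta$ is homogeneous of degree $-d$. Then
$$\frac{1}{\log(1/\ell)}\int\psi_\sigma\rho\to\int_{Z^\circ}\rho(\zeta)\int_{\nu\in\mathsf N_\zeta,\,\|\nu\|=1}f_\zeta(\nu)\,d\nu\,d\zeta<\infty .$$

*Proof.* We first treat a single scale. Let $\epsilon_j\to0$. Let $f_j\ge0$ be uniformly bounded, supported in $\{r\le M\epsilon_j\}$, and such that $f_j(\zeta+\epsilon_j\nu)\to f_\zeta(\nu)$. We claim that
$$\epsilon_j^{-d}\int f_j\rho\to\int_{Z^\circ}\rho(\zeta)\int_{\mathsf N_\zeta}f_\zeta\,d\nu\,d\zeta<\infty.\tag{4.5}$$

Let $\chi:\mathbb R^p\to[0,1]$ be continuous, with compact support disjoint from $Z'$. On this support we may use tubular coordinates $u=\zeta+\epsilon_j\nu$, in which $du=\epsilon_j^d(1+O(\epsilon_j))\,d\nu\,d\zeta$. Bounded convergence proves (4.5) with $\chi\rho$ in place of $\rho$.

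It remains to remove $\chi$. By (4.1) and the Gaussian decay of $\rho$, the left side of (4.5) is bounded, and the contribution from outside a large ball is uniformly small. Inside that ball, (4.1) applied to $Z'$ and a packing argument show that the $\eta$-neighborhood of $Z'$ is covered by $O(\eta^{d+1-p})$ balls of radius $\eta$. By (4.1) applied to $Z$, each of these contributes $O(\eta^{p-d})$ for large $j$, so their total is $O(\eta)$. Letting $\chi$ increase to $1$ off $Z'$ proves (4.5).

Next, (4.1) gives $\int_{r\le a}\rho\lesssim a^d$ for all $a>0$. Hence
$$\int_{a\ell<r\le2a\ell}\psi_\sigma\rho\lesssim F(a)a^d\lesssim\int_{a/2}^aF(b)b^{d-1}db.\tag{4.6}$$
Note also that $r(\zeta+\epsilon\nu)=\epsilon\|\nu\|$ for $\nu\in\mathsf N_\zeta$ and small $\epsilon$.

For (a), apply (4.5) to $\ell^d\psi_\sigma\mathbf 1\{\ell/M\le r\le M\ell\}$. By (4.6), the omitted part tends to zero as $M\to\infty$, uniformly in $\sigma$.

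For (b), call the asserted limit $\lambda$. Apply (4.5) to $\epsilon^d\psi_\sigma\mathbf 1\{\epsilon<r\le2\epsilon\}$. By homogeneity, $\int_{\epsilon<r\le2\epsilon}\psi_\sigma\rho\to\lambda\log2$ along every sequence with $\sigma,\epsilon,\ell/\epsilon\to0$. So, given $\eta>0$, there is an $M$ such that this integral is within $\eta$ of $\lambda\log2$ whenever $\sigma\le1/M$ and $M\ell\le\epsilon\le1/M$. That range contains $\log_2(1/\ell)+O_M(1)$ dyadic shells. By (4.6), everything outside them contributes $O_M(1)$. Divide by $\log(1/\ell)$, and let $\sigma\to0$ and then $\eta\to0$. ∎

### 4.4 Proof of Theorems 1 and 3

We apply Lemma 5 as in the following table. Up to constants, the majorants $F$ come from Lemma 2.

| $d$ | $\psi_\sigma$ | $\ell$ | $F(a)$ | Lemma 4 | Lemma 5 |
|---|---|---|---|---|---|
| $1$ | $g/\sigma$ | $\sigma$ | $(1+a^2)^{-1}$ | (a) | (a) |
| $1$ | $\phi^\theta/\sigma^{3/2}$ | $\sqrt\sigma$ | $(1+a^2)^{-1}$ | (c) | (a) |
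| $2$ | $g/\sigma^2$ | $\sigma$ | $(1+a^2)^{-1}$ | (b) | (b) |
| $2$ | $\phi^\theta/\sigma^2$ | $\sqrt\sigma$ | $(1+a^2)^{-1}$ | (b), (d) | (b) |
| $3,4,5$ | $(g-\phi^\theta)/\sigma^{1+d/2}$ | $\sqrt\sigma$ | $a^{-2}(1+a^2)^{-2}$ | (b), (c) | (a) |
| $6$ | $(g-\phi^\theta)/\sigma^4$ | $\sqrt\sigma$ | $a^{-2}(1+a^2)^{-2}$ | (d) | (b) |

The two rows for $d=2$ have the same local limit $h$, since $\epsilon^2\sigma^{-2}(g-\phi^\theta)=O(\sigma^2/\epsilon^4)\to0$. They differ only in $\ell$.

Sum over $t$, and substitute $\nu\mapsto\theta^{-1/4}\nu$ where Lemma 4(c) is used. For each fixed $\theta$ we obtain
$$\begin{aligned}
d=1:&\qquad\mathsf G\sim c_1\sigma,\qquad\mathsf F^\theta\sim\theta^{1/4}c_\star b_\sigma,\\
d=2:&\qquad\mathsf G\sim2c_2b_\sigma,\qquad\mathsf F^\theta\sim c_2b_\sigma,\\
3\le d\le6:&\qquad\mathsf G-\mathsf F^\theta\sim\theta^{(2-d)/4}c_db_\sigma .
\end{aligned}\tag{4.7}$$

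Let $d\le6$. Then $e_\sigma^2=o(b_\sigma)$. By (4.7), the limit of $(\mathsf F^1-\mathsf F^\theta)/b_\sigma$ exists and tends to $0$ as $\theta\uparrow1$. Since $\Delta^\star\le\Delta^{\rm prox}$, Proposition 1(b) and (c) give
$$\Delta^\star=\omega+\mathsf F^1+o(b_\sigma),\qquad\Delta^{\rm prox}=\omega+\mathsf F^1+o(b_\sigma).$$
The error in Proposition 1(a) is $o(\sigma)$ for $d=1$, and $o(b_\sigma)$ for $2\le d\le6$. The term $\omega\asymp\sigma^2$ is negligible for $d\le2$. For $d\ge3$ it cancels in $\Delta^{\rm LQG}-\Delta^\star$, and $\omega\le\Delta^{\rm LQG}\lesssim\sigma^2$. With (4.7), this proves Theorem 1 for $d\le6$, and it proves Theorem 3.

Let $d\ge7$. Lemma 2(c) and (4.2) give $\mathsf G-\mathsf F^{1/2}\lesssim\sigma^4$. Proposition 1 then gives $J^{\rm LQG}-J^\star\lesssim\sigma^4$, and again $\Delta^{\rm LQG}\asymp\sigma^2$.

For the lower bound, put $\tau=T-2$ and $f(u,\Sigma)=\operatorname{tr}(G_\tau\Pi(u,\Sigma))$. Changing the LQG policy only at time $\tau$ shows, by (2.2), that
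$$J^{\rm LQG}-J^\star\ge\mathbb E\Big[f(v_\tau,\Sigma_\tau)-\min_u\big\{\|u-v_\tau\|_\tau^2+f(u,\Sigma_\tau)\big\}\Big].\tag{4.8}$$
The expectation is under the LQG policy, and its integrand is nonnegative. This inequality holds for every sensor.

On compact subsets of $Z^c$, and uniformly in $\Sigma\asymp I$, the function $\sigma^{-2}f(\cdot,\Sigma)$ converges with two derivatives to
$$u\mapsto\operatorname{tr}\big[G_\tau\big(C(u)^\top C(u)\big)^{-1}\big].$$
This limit is a positive rational function. If $\dot C(\nu)$ has rank $n$, it tends to zero along the ray through $\nu$. Its gradient is therefore nonzero on some closed ball $\mathbb B\subset Z^c$. When $v_\tau\in\mathbb B$, a gradient step shows that the integrand in (4.8) is $\gtrsim\sigma^4$. Lemma 3(b) gives $\mathbb P(v_\tau\in\mathbb B)\gtrsim1$. This completes the proof. ∎

### 4.5 Proof of Theorem 2

We use parametric transversality [16, Ch. 2]: if a smooth family of maps is jointly transverse to a submanifold, then so is almost every member of the family.

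**Part (b).** Condition (R1) and $\operatorname{rank}C_1=n$ clearly hold for almost every sensor.

Put $\tilde C(\alpha,u)=\alpha C_0+\dot C(u)$. Fix $\alpha\in\{0,1\}$. Where $x\neq0$ and $(\alpha,u)\ne0$, the vector $\tilde C(\alpha,u)x$ is a submersion as a function of the sensor. So for almost every sensor, $0$ is a regular value of
$$(u,x)\mapsto\tilde C(\alpha,u)x\tag{4.9}$$
on this domain. The same holds for the restriction of (4.9) to $x\in\ker G_t$. By homogeneity, both statements hold for every real $\alpha$.

*Condition (R3).* The restriction to $x\in\ker G_t$ has a domain of dimension $p+(n-p)=n$, or an empty domain if $p=n$. At a zero, its differential annihilates $(0,x)$, so it has rank less than $n\le m$. The restriction therefore has no zeros. By compactness, $G_t+\tilde C^\top\tilde C\succeq cI$ for unit $(\alpha,u)$. Each $C(u)$ is such a matrix $\tilde C$ multiplied by $\sqrt{1+\|u\|^2}\ge1$. This gives (R3).

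*Condition (R2).* The differential of (4.9) is $[C_1x,\dots,C_px,\tilde C]$, and it is onto at every zero. Put $a(x,y)=(y^\top C_kx)_{k=1}^p$. Then $\tilde Cx$, $\tilde C^\top y$ and $a(x,y)$ cannot all vanish for unit $(\alpha,u)$, $x$ and $y$. By compactness and the same rescaling, there is $c>0$ with
$$\|C(u)x\|+\|C(u)^\top y\|+\|a(x,y)\|\ge4c\qquad(u\in\mathbb R^p,\ \|x\|=\|y\|=1).$$
Suppose $0<s(u)\le c$. Take unit singular vectors with $C(u)x=s(u)y$ and $C(u)^\top y=s(u)x$. Then $a=a(x,y)$ has norm at least $2c$, and
$$s\big(u-\epsilon a/\|a\|\big)\le\big\|C(u-\epsilon a/\|a\|)x\big\|\le s(u)-2c\epsilon+o(\epsilon).\tag{4.10}$$
Now take any $u$ with $s(u)\le c$, and let $u'$ minimize $s(u')+c\|u'-u\|$. Then $s(u')\le c$, and (4.10) at $u'$ rules out $s(u')>0$. Thus $u'\in Z$ and $c\operatorname{dist}(u,Z)\le s(u)$. If instead $s(u)>c$, then (R2) at $u$ is immediate.

*The codimension.* The $m\times n$ matrices with a $j$-dimensional kernel form a manifold of codimension $j(m-n+j)$. Varying $C_0$ shows that, for almost every sensor, $u\mapsto C(u)$ is transverse to all these manifolds. Each preimage $Z_j$ is then empty or has that codimension.

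If $Z\neq\emptyset$, the zero set of (4.9) for $\alpha=1$ is a nonempty manifold of dimension $p+n-m$. Its part above $Z_j$ has dimension $p-j(m-n+j-1)$, which is smaller when $j\ge2$. Hence $Z_1\ne\emptyset$, and $d=m-n+1$.

**Part (c).** The Hopf–Stiefel theorem [17] states the following. If a bilinear map $\mathbb R^{p+1}\times\mathbb R^n\to\mathbb R^m$ vanishes only when one of its arguments does, then $\binom mk$ is even for all $m-n<k<p+1$. Under the hypothesis of (c), the map (4.9) therefore has a zero for some $\alpha$. If $\alpha=0$, the differential there is onto, so the zero persists for small $\alpha\ne0$. Dividing by $\alpha$ gives a blind input.

For the last assertion of the theorem, choose $C_0$ of rank $n-1$, with kernel spanned by $x$. Since $m-n+1\le p$, we can choose $C_1x,\dots,C_px$ to span a complement of its range. Then $(0,x)$ is a zero of (4.9), for $\alpha=1$, at which the differential is onto. This zero persists under small changes of the sensor.

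**Part (a).** The upper bound holds because $\Pi_t\preceq\Sigma_t\asymp I$. For the lower bound, let $\iota_t=y_t-C(v_t)\hat x_t$ be the innovations under the LQG policy. With $C=C(v_t)$ and $\Omega_t=C\Sigma_tC^\top+\sigma^2I$, the filter is
$$\hat x_{t+1}=(A+BL_t)\hat x_t+A\Sigma_tC^\top\Omega_t^{-1}\iota_t,\qquad\Pi_t=\Sigma_t-\Sigma_tC^\top\Omega_t^{-1}C\Sigma_t,$$
and $\iota_t\mid\mathcal I_t\sim\mathcal N(0,\Omega_t)$. These formulas are rational in $\sigma$, the sensor and the innovations. They remain smooth at $\sigma=0$ as long as each $C(v_t)$ has rank $m$.

At $\sigma=0$, let $\Gamma=\nabla_uf(v_\tau,\Sigma_\tau)$, with $f$ and $\tau\ge1$ as in (4.8). Consider the pairs consisting of a sensor and a sequence $(\iota_0,\dots,\iota_{\tau-1})$ for which $C(v_0),\dots,C(v_\tau)$ have rank $m$ and $\Gamma\ne0$. They form a Zariski open set. We claim that it is nonempty.

Given the claim, Fubini's theorem shows that almost every sensor admits such a sequence. On a fixed neighborhood of that sequence, and for all small $\sigma$, the joint density of the innovations is bounded below. A gradient step shows that the integrand of (4.8) is also bounded below there. This proves (a).

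To prove the claim, define, for $C$ of rank $m$,
$$q(C,\Sigma)=\operatorname{tr}\big[G_\tau\big(\Sigma-\Sigma C^\top(C\Sigma C^\top)^{-1}C\Sigma\big)\big].$$
This is the trace of $\Sigma^{1/2}G_\tau\Sigma^{1/2}$ compressed to $\ker(C\Sigma^{1/2})$. Since $0<m<n$, it is constant in $C$ only if $G_\tau$ is invertible and $\Sigma=\gamma G_\tau^{-1}$ for a scalar $\gamma$.

Let $\Sigma_t^0$ be the covariances at $\sigma=0$ for a sensor $(C_0,0,\dots,0)$ of rank $m$. The matrix $\Sigma_\tau^0-\Sigma_w$ is singular, with range $A\ker C_0$. When $G_\tau$ is invertible, the equation $\det(\gamma G_\tau^{-1}-\Sigma_w)=0$ has finitely many roots. So $q(\cdot,\Sigma^0_\tau)$ is nonconstant for all but finitely many choices of $\ker C_0$.

The condition $L_\tau A\Sigma^0_{\tau-1}C_0^\top\neq0$ is open, and it holds when the first row of $C_0$ equals that of $L_\tau A$. Fix $C_0$ that satisfies this condition and makes $q(\cdot,\Sigma^0_\tau)$ nonconstant. Choose $\iota$ with
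$$b=L_\tau A\Sigma_{\tau-1}^0C_0^\top\big(C_0\Sigma^0_{\tau-1}C_0^\top\big)^{-1}\iota\neq0 .$$
Choose a matrix $E$ for which the rational function $\lambda\mapsto q(C_0+\lambda E,\Sigma_\tau^0)$ is nonconstant. Fix $\lambda$ at which $C_0+\lambda E$ has rank $m$ and this function has nonzero derivative.

Finally, set $C_k=\epsilon\,(b)_kE/\|b\|^2$ for $k\ge1$. Set $\iota_{\tau-1}=\lambda\iota/\epsilon$, and set all earlier innovations to zero. As $\epsilon\to0$, we have $C(v_t)\to C_0$ for $t<\tau$, and
$$\Sigma_\tau\to\Sigma_\tau^0,\qquad\epsilon v_\tau\to\lambda b,\qquad C(v_\tau)\to C_0+\lambda E.$$
Consequently,
$$\epsilon^{-1}b^\top\Gamma\to\frac{d}{d\lambda}\,q(C_0+\lambda E,\Sigma_\tau^0)\neq0 .$$
Any sufficiently small $\epsilon$ proves the claim. ∎

## 5 Worked Examples

### 5.1 Scalar Systems

Let $n=m=p=1$ and $C_1\ne0$. The only blind input is $\zeta=-C_0/C_1$. If $L_0\hat x_0\neq\zeta$, the sensor is regular with $d=1$, and Theorem 1 gives
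$$\Delta^{\rm LQG}\sim\frac{\pi\sqrt{\Sigma_w}}{|C_1|}\Big(\sum_{t=1}^{T-2}\rho_t(\zeta)\,G_t\Big)\,\sigma,\qquad
\Delta^\star\sim\frac{64}{15\,|C_1|^{3/2}}\Big(\sum_{t=1}^{T-2}\rho_t(\zeta)\,\mathcal A_t^{1/4}G_t^{3/4}\Big)\,\sigma^{3/2}.$$

The first constant comes from integrating $k(\nu)=G_t/(\Sigma_w^{-1}+C_1^2\nu^2)$. For the second, scaling reduces $\hat h$ to $\min_\mu\{(\mu-\nu)^2+\mu^{-2}\}$. For $\nu>0$, the minimizer satisfies $\nu=\mu-\mu^{-3}$ with $\mu>1$. The integral over $\nu\in\mathbb R$ is therefore
$$2\int_1^\infty(\mu^{-2}+\mu^{-6})(1+3\mu^{-4})\,d\mu=\frac{64}{15}.$$
At $\nu=0$ there are two minimizers, $\mu=\pm1$. They are the small-noise form of the two optimal inputs in [1, Theorem 2].

### 5.2 A Complex Gain

Let $n=m=p=2$ and
$$C(u)=\begin{pmatrix}1+(u)_1&-(u)_2\\(u)_2&1+(u)_1\end{pmatrix}.$$
In complex notation this is $y=(1+u)x+z$. Here $C(u)^\top C(u)=\|u-\zeta\|^2I$ with $\zeta=(-1,0)$, and $G_t\succ0$. If $L_0\hat x_0\ne\zeta$, the sensor is regular with $d=2$. Since $h(\nu)=\operatorname{tr}(G_t)/\|\nu\|^2$, we obtain
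$$\Delta^\star\sim\pi\Big(\sum_{t=1}^{T-2}\rho_t(\zeta)\operatorname{tr}G_t\Big)\sigma^2\log\frac1\sigma,\qquad\Delta^{\rm LQG}\sim2\Delta^\star .$$
This sensor has no redundant output, so it lies outside the generic family of Theorem 2. Its structure gives it the same rate as a generic sensor with one redundant output.

## 6 Conclusion and Discussion

For a precise regular sensor, the price of the separation principle is set by the codimension of its blind set. Among generic sensors with blind inputs, $n$ outputs make the loss of the LQG controller vanish in the limit. With $n+1$ outputs its excess cost is asymptotically twice the optimum, and with $n+2$ the two agree to leading order. It takes $n+6$ outputs to reach the fourth-order loss of a sensor without blind inputs. For $n\le m\le n+5$, the correction (3.1) recovers the leading term of the loss.

Three questions remain. First, our horizon is fixed, and an average-cost version would need control of long visits to the blind set. Second, for $d\ge7$ and for $m<n$ we determine the order of the loss but not its constant. Third, our results do not cover sensors whose smallest singular value vanishes to higher order on $Z$, or structured sensors with $m<n$, such as the double integrator of [1].
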